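# Causal Belief Decomposition over All Layouts: Exact Conditions for Completeness and Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal belief tracking (CBT) and beam tracking replace a belief by small tables, from which agents also estimate probabilities. We ask for which sensors and actions these tables can be trusted, however the sensors and actions are laid out. Variables are finite-valued, actions may be non-deterministic but change one hidden variable at a time, and layouts may restrict and test individual variables. First, CBT is complete on all layouts if and only if the actions cannot merge two *conflicting* values, a condition that can be checked in polynomial time. Second, beam tracking is complete if no two values conflict, and the converse holds when effects do not depend on other hidden variables. Both results allow cyclic arrangements of beams and shared variables that are non-deterministic and irreversible. Third, for static problems of bounded degree and causal width, we compare the row counts of CBT with the uniform distribution on the belief. The counts are exact, or within a constant factor, or exponentially wrong in the worst case, and we determine the case for every set of sensors.

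## 1 Introduction

An agent that plans with sensing needs to know what is possible and, when it has to guess, what is likely. Bonet and Geffner [2013] obtain both from a *causal decomposition*, which keeps one table for each precondition, goal and observable. CBT makes the tables globally consistent, and beam tracking makes them pairwise consistent. Greedy policies then use probabilities estimated from the tables.

The known guarantees are sufficient conditions. CBT is complete for causally decomposable problems, where, roughly, the beams share only variables whose past can be recovered [Bonet and Geffner, 2013; 2014], as in the permutation domains of Amir and Russell [2003]. Probabilistic beam tracking is exact when the shared variables are backward deterministic and the beams are acyclic [Bonet and Geffner, 2016]. These results do not say when forgetting the past is harmful, why beam tracking lost no solvable Wumpus instance in the experiments, or what probabilities taken from logical tables are worth.

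We address these questions at the level of *domains*: the kinds of sensors and effects are fixed, and their layout is arbitrary. For actions that change one hidden variable at a time, we obtain a necessary and sufficient condition for the completeness of CBT. We also obtain a sufficient condition for beam tracking, which is necessary when effects have no hidden conditions. For static domains, we classify the accuracy of counting rows on layouts of bounded degree and causal width. The positive results hold for every such layout, grids included. The negative results choose a layout, which may restrict and test individual variables.

We first fix the model and introduce conflicts. We then treat CBT, beam tracking and counting in turn, and apply the results to Wumpus and Minesweeper.

## 2 Domains and Belief Tracking

### 2.1 Model

State variables take values in a finite set $D$ of size $d$.

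**Definition 1.** A *domain* is a finite set of sensors and effects. A *sensor* of arity $k$ is a family of relations that cover $D^k$, called its *outcomes*. An *effect* with $k\ge0$ conditions is a map $T$ from $D^k\times D$ to the non-empty subsets of $D$.

An *instance* has a finite set $V$ of state variables. Initial literals $x\ne\alpha$ give each variable a non-empty *list* of initial values. Sensors and effects are placed on arbitrary tuples of distinct variables, and each action does one of two things:

- It *reads* a placed sensor. The state does not change, and the agent observes an outcome that holds of the sensor's arguments.
- It *applies* an effect placed on $(y_1,\dots,y_k;x)$. The variable $x$ receives some value in $T(y_1,\dots,y_k,x)$, and nothing else changes.

An instance may always include *tests*, which are the unary sensors with outcomes $\{\alpha\}$ and $D\setminus\{\alpha\}$. Its goals and preconditions may use *defined variables*, which are functions of state variables. Determined variables, such as a known position that selects the sensor to be read, have one value in every table and are omitted.

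The *belief* $b$ after an execution is the set of states compatible with it. We consider *possible* executions, for which $b\neq\emptyset$.

### 2.2 Algorithms

The following notions are from Bonet and Geffner [2013]. The *causes* of a state variable are the conditions of the effects placed on it. The causes of an observable (a placed sensor) or of a defined variable are its arguments. A set of state variables is *closed* if it contains the causes of its members. The *targets* are the observables and the variables in goals or preconditions. The *beam* $B(X)$ of a target $X$ is the least closed set that contains its causes, and $X$ itself if it is a state variable. *Relevance* is the reflexive and transitive relation generated by making each cause of $X$ relevant to $X$, and each observable relevant to the variables in its beam.

Both algorithms keep a table $b_X$ of valuations of $B(X)$, initially the projection of the initial belief. After each action, every table is progressed and filtered separately. CBT then replaces $b_X$ by the projection of the join of the tables of all targets relevant to $X$. Beam tracking instead deletes, until a fixed point, every row that agrees with no row of some other table. Both are *sound*: $b_X\supseteq\Pi_{B(X)}b$.

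**Definition 2.** An algorithm is *complete for a domain* if $b_X=\Pi_{B(X)}b$ for every instance, possible execution and target $X$.

Such *exact* tables settle all goals and preconditions, and determine which observations are possible next.

## 3 Advantages and Conflicts

The *section* of a value $\alpha$ at coordinate $i$ of a relation is the set of ways to complete $\alpha$ at $i$ to a tuple of the relation. A *port* is the map $\phi$ from values to their sections, taken either at a coordinate of an outcome or at a condition coordinate of the graph $\{(p,\alpha,\alpha'):\alpha'\in T(p,\alpha)\}$ of an effect. The sections at an effect port are never empty.

**Definition 3.** The value $\alpha$ has an *advantage* over $\beta$, written $\alpha\succ\beta$, if some port has $\phi(\beta)\ne\emptyset$ and $\phi(\alpha)\not\subseteq\phi(\beta)$.

Inclusion of sections is the substitutability of Freuder [1991], and moving to better values is the idea behind max-closed constraints [Jeavons and Cooper, 1995]. Here the comparison must also be carried through time. A *move* is a map $M=T(p,\cdot)$ obtained by fixing the conditions of an effect.

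**Definition 4.** Let $\succ^*$ be the least relation that contains $\succ$ and satisfies, for every move $M$,
$$\alpha\succ^*\beta,\quad \alpha'\in M(\alpha),\quad \beta'\in M(\beta)\setminus M(\alpha)\ \Longrightarrow\ \alpha'\succ^*\beta'. \tag{1}$$
Two values form a *conflict* if they can be named $\alpha,\beta$ so that $\alpha\succ^*\beta$ and $\beta\succ\alpha$. They are *mergeable* if some sequence of moves, possibly empty, can take both to the same value.

Both notions reduce to reachability in $D\times D$, so they can be computed in polynomial time from the tables of the sensors and effects.

Without conflicts, two explanations of the past can be combined into one that is at least as good as each. To state this, fix an execution with steps $1,\dots,m$.

- A *history* on a closed set $W$ is a sequence $h^0,\dots,h^m$ of valuations of $W$ that obeys the initial lists and the transitions, but not necessarily the readings. Every history extends to $V$, since effects are total.
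- A *run* is a history on $V$ that satisfies all the readings.
- If step $t$ uses $x$ as an argument of the observed outcome, or as a condition, the corresponding port is *attached* to $(x,t)$.
- A history $h$ is *supported* if $\phi(h^t(x))\ne\emptyset$ whenever $x\in W$ and $\phi$ is attached to $(x,t)$.
- A history $f$ *dominates* $h$ on $W$ if $\phi(h^t(x))\subseteq\phi(f^t(x))$ for all such $x,t,\phi$.

Restrictions of runs are supported, and domination is transitive. Replacing arguments one at a time shows that dominating values keep a reading true, and that dominating conditions keep a transition legal.

**Lemma 5.** *Let $g,h$ be supported histories on a closed set $W$. Suppose that (i) there is no conflict, or (ii) no conflict is mergeable and $g^m=h^m$. Then some history $f$ on $W$ dominates both, with $f^t(x)\in\{g^t(x),h^t(x)\}$ for all $x,t$.*

*Proof.* We first show that no pair $\{g^t(x),h^t(x)\}$ is a conflict, and that whenever step $t$ applies an effect to some $x\in W$, a single move $M_t$ allows the transitions of $x$ in both histories. Under (ii), we prove along the way, by backward induction from $t=m$, that all these pairs are mergeable.

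Suppose that there is no conflicting pair at time $t$, and that step $t$ applies $T$ on $(y_1,\dots,y_k;x)$ with $x\in W$. The two values of $y_j$ do not both have an advantage over each other. Hence one of them, $p_j$, has a section containing that of the other at the $j$th port of $T$. The move $M_t=T(p,\cdot)$ therefore allows both transitions of $x$. If the pair of $x$ at time $t$ is mergeable, so is its pair at time $t-1$. All other pairs are unchanged, which completes the induction.

Now fix $x$ and write $g_t,h_t$ for its values. Label time $t$ with $g$ if a port attached to $(x,t)$ has $\phi(g_t)\not\subseteq\phi(h_t)$, and with $h$ in the symmetric case. As the histories are supported, label $g$ implies $g_t\succ h_t$, and label $h$ implies $h_t\succ g_t$. So no time has both labels.

Let $t<t'$ be consecutive labelled times with different labels, say $g$ and then $h$. Some step $r\in(t,t']$ acts on $x$ and has $h_r\in M_r(g_{r-1})$. Otherwise (1) would carry $g_t\succ h_t$ forward to $g_{t'}\succ^*h_{t'}$, which together with $h_{t'}\succ g_{t'}$ is a conflict. We can thus cross from $g$ to $h$ at step $r$.

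Define $f$ on $x$ by starting with the history named by the first label, or with $g$ if there is none, and crossing over whenever the label changes. These values dominate both $g$ and $h$, and they follow the moves $M_t$. Do this for every $x$. At each step, $f^t(y_j)$ dominates $p_j$, so every transition allowed by $M_t$ is legal under the conditions in $f$. Hence $f$ is a history. ∎

**Lemma 6.** *Let $h_1,\dots,h_n$ be supported histories on closed sets $W_1,\dots,W_n$. Suppose that (i) there is no conflict, or (ii) no conflict is mergeable and the final valuations agree on overlaps. Then some history $f$ on $\bigcup_iW_i$ dominates each $h_i$ on $W_i$, and each $f^t(x)$ equals $h_i^t(x)$ for some $i$ with $x\in W_i$. In particular, $f$ satisfies every reading that some $h_i$ satisfies.*

*Proof.* For $n=2$, apply Lemma 5 on the closed set $W_1\cap W_2$ and keep $h_1,h_2$ elsewhere. The transitions outside the intersection remain legal, because their conditions are kept or replaced by dominating values. The result is supported, and under (ii) it has the same final values. The general case follows by induction. ∎

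## 4 Causal Belief Tracking

If all moves are permutations, no two distinct values are mergeable. The next theorem shows that completeness needs this only for values in conflict.

**Theorem 7.** *CBT is complete for a domain if and only if no conflict is mergeable. If some conflict is mergeable, then on some instance both CBT and beam tracking miss a goal literal that is true throughout the belief.*

*Proof.* Suppose that no conflict is mergeable. We use induction on the execution. Progression over a closed set preserves exactness, and the consistency step is sound, so we may assume that the last step is a reading.

Fix a target $X$. Let $W$ be the union of the beams joined for $X$, and let $z$ be a valuation in the join. Any observable whose beam meets $W$ is relevant to $X$, and so is joined. For each joined target $Y$, the induction hypothesis gives a run of the previous execution that ends in $z$ on $B(Y)$. Let $h_Y$ be its restriction to $B(Y)$, extended by the last step.

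These histories are supported at the earlier steps. They are also supported at the last step: if an argument of the last reading lies in $W$, its observable is joined, so $z$ satisfies the reading. For each joined observable $Y$, the history $h_Y$ satisfies all the readings of $Y$. Lemma 6(ii) therefore gives a history on $W$ that ends in $z$ and satisfies the readings of all joined observables.

The beams of the other observables are disjoint from $W$. On them use any run of the execution, and then extend to $V$. The result is a run that ends in $z$ on $W$. Hence $b_X$ is exact.

For the converse, we first turn an advantage into a correlation. Suppose that $\alpha\succ\beta$ through the port $\phi$, and that the possible values of $x$ are exactly $\alpha$ and $\beta$. The following *gadget* uses one action on $x$ and fresh variables. It rules out no valuation of the old variables, and it produces a fresh variable $y$ and a value $\gamma$ such that $y=\gamma$ is possible with $x=\alpha$ but not with $x=\beta$.

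- If $\phi$ belongs to an outcome, choose $u\in\phi(\alpha)\setminus\phi(\beta)$, and $v\in\phi(\beta)$ nearest to $u$ in Hamming distance. Give the other arguments the lists $\{u_j,v_j\}$ and observe the outcome. With $x=\beta$ only $v$ survives. Take for $y$ a coordinate where $u$ and $v$ differ, and for $\gamma$ its value in $u$.
- If $\phi$ belongs to an effect, an element of $\phi(\alpha)\setminus\phi(\beta)$ specifies the other conditions, an old value and a new value $\gamma$. Initialize fresh conditions and a fresh affected variable $y$ accordingly, and apply the effect.

Now let $\alpha\succ^*\beta$ and $\beta\succ\alpha$, where the first relation is derived by (1) from $\alpha_0\succ\beta_0$. Give $x$ the list $\{\alpha_0,\beta_0\}$ and use the gadget. For each use of (1), apply its move with fresh, known conditions, and test $x$ to exclude all values but the new pair. Both new values remain possible. The literal $y=\gamma$ remains possible with the first, and it is impossible with the second, which can only come from the previous second value.

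On reaching $(\alpha,\beta)$, use a second gadget for $\beta\succ\alpha$, producing $y'$ and $\gamma'$. At this point,
$$y=\gamma\ \text{ and }\ y'=\gamma'\ \text{ are each possible, but not together.} \tag{2}$$

If the conflict is mergeable, apply the merging moves, again with known conditions, and observe the common value of $x$. Statement (2) still holds, and all variables outside the two gadgets are now known. Take as targets the sensors used, a test on $y$, and the goal variable $y'$. No beam contains fresh variables of both gadgets.

Form a hybrid state that takes the first gadget from a possible state with $y=\gamma$, and the second from a possible state with $y'=\gamma'$. On each beam it agrees with a possible state, so by soundness its projections lie in all the tables. Finally, observe $y=\gamma$. The projections of the hybrid survive filtering and all joins. Thus both algorithms miss the true literal $y'\ne\gamma'$. ∎

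## 5 Beam Tracking

When there are no conflicts at all, pairwise consistency is enough. Complete tracking then takes time and space exponential only in the causal width, the size of the largest beam.

**Theorem 8.** *Beam tracking is complete for every domain without conflicts. It is incomplete if a conflict arises when $\succ$ is restricted to the ports of sensors. In particular, for domains whose effects have no conditions, it is complete if and only if there is no conflict.*

*Proof.* Suppose that there is no conflict. As before, assume that the tables were exact before a last step that is a reading. Let $z$ be a row of $b_X$ at the fixed point. For every target $Y$, choose a surviving row $z_Y$ that agrees with $z$, with $z_X=z$. By induction, $z_Y$ is the end of a history $h_Y$ on $B(Y)$ that comes from a run of the previous execution.

Each $z_Y$ agrees with a row of the observable just read, and that row satisfies the reading. Hence $h_Y$ is supported at the last step as well as the earlier ones. Lemma 6(i) gives a history that satisfies all the readings. It ends in $z$ on $B(X)$, since every $h_Y$ that contains a variable $x\in B(X)$ ends with the value $z(x)$. Extending it to $V$ shows that $z\in\Pi_{B(X)}b$.

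For the second claim, follow the construction in Theorem 7 up to (2), with two sensor gadgets. The variables $y,y'$ have no causes. Add the defined goal variable $y\ne\gamma\lor y'\ne\gamma'$, whose beam is $\{y,y'\}$.

At each time, consider the table $\Pi_yb\times\Pi_{y'}b$ on this beam and the exact tables on all others. No other beam contains both variables, so this family is pairwise consistent. No reading involves both variables, so the family is contained in the progressed and filtered family of the previous time. By induction, beam tracking deletes none of its rows. The impossible row $(\gamma,\gamma')$ therefore survives. ∎

## 6 Approximation: Counting Rows

We now consider *static* domains, which have no effects. CBT is complete for them. Let $\Pr$ be the uniform distribution on the belief, which is the posterior when the prior is uniform and the sensors are deterministic. Counting rows assigns probability $1/|b_X|$ to each row of $b_X$.

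Fix $\Delta\ge3$, and a bound $w\geq 1$ that is at least the largest arity. Consider the instances whose beams have size at most $w$, and in which each variable lies in at most $\Delta$ non-unary sensors.

**Definition 9.** The *distortion* $\delta(n)$ is the largest ratio, in either direction, between $1/|b_X|$ and $\Pr(z)$. The maximum is over these instances with at most $n$ state variables, their possible executions, and the rows $z$ of their exact tables $b_X$.

A *box* is a product of lists, and $[u,v]$ is the box $\prod_i\{u_i,v_i\}$. Distinct tuples $u,v$ of a relation $R$ form a *step* if $R\cap[u,v]=\{u,v\}$. The step is *short* if it changes one coordinate, and *long* otherwise. Any two tuples of $R$ are joined by a *direct path* of steps, in which each coordinate changes at most once. Indeed, if they do not form a step, we can pass through a third tuple in their box and use induction.

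**Definition 10.** A pair of distinct values $\{\alpha,\beta\}$ is *rigid* if some long step of some outcome changes $\alpha$ into $\beta$ at a coordinate. It is *balanced* if, in every restriction of an outcome to a box, $\alpha$ and $\beta$ occur equally often at every coordinate where both occur.

The *precedence graph* has the ordered pairs of distinct values as nodes. It has an arc $(\alpha,\alpha')\to(\beta,\beta')$ if fixing all but two coordinates of some outcome leaves a relation that contains $(\alpha,\beta)$, $(\alpha,\beta')$ and $(\alpha',\beta')$, but not $(\alpha',\beta)$. The two coordinates may be taken in either order.

**Theorem 11.** *Every static domain falls into exactly one of the following cases.*

1. *All pairs are balanced. Then $\delta(n)=1$.*
2. *Some pair is unbalanced, all rigid pairs are balanced, and the precedence graph is acyclic. Then $1<\sup_n\delta(n)<\infty$.*
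3. *Some rigid pair is unbalanced, or the precedence graph has a cycle, possibly a loop. Then $\delta(n)=2^{\Theta(n)}$, already on tree-shaped instances.*

Bounded distortion means that every locally possible event has probability bounded away from zero. A property of this kind is a standard hypothesis for spin systems [Chen, Liu and Vigoda, 2021]. For Boolean variables, the structure behind the theorem is essentially known from work on affine relations [Creignou and Hermann, 1996] and on relations that cannot simulate equality [Dyer et al., 2012]. Graphs on pairs of values are used by Kolmogorov and Živný [2013], a different notion of balance by Dyer and Richerby [2013], and the gluing of solutions across bounded gaps by Briceño et al. [2019]. Over larger value sets, the main task is to separate the affine part of a relation from the part that can be repaired locally.

**Lemma 12.** *Let $Q$ be an outcome restricted to a box, and let both values of a balanced pair $\{\alpha,\beta\}$ occur at coordinate $i$.*

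*(a) For $j\ne i$, form the matrix that counts the tuples of $Q$ by their entries at $i$ and $j$. Its rows $\alpha$ and $\beta$ are identical, or each has just one non-zero entry.*

*(b) The sections of $\alpha$ and $\beta$ at $i$ are equal or disjoint.*

*Proof.* (a) The two rows have equal sums. Suppose that row $\alpha$ has at least two non-zero entries. If row $\beta$ were zero at one of them, deleting that column would leave unequal positive sums. So the support of row $\alpha$ lies in that of row $\beta$, and symmetrically. Restricting to a single column then shows that the entries are equal.

(b) Otherwise, take $u$ in both sections and $v$ in their symmetric difference, nearest to $u$. The box $[u,v]$ contains no other element of the symmetric difference. The two counts in it are positive and differ by one, a contradiction. ∎

**Lemma 13.** *If all rigid pairs are balanced, every non-empty outcome $R$ is a product $A\times S$ over a partition of its coordinates, such that:*

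*(a) any two values that occur at one coordinate of $A$ form a rigid pair;*

*(b) $S$ has no long steps, and two values that occur at one coordinate of $S$ and form a rigid pair have equal sections there.*

*Proof.* Let $u,v$ be a long step that changes the coordinates in $I$, and let $u,u'$ be a short step at coordinate $j$. We claim that $j\notin I$ and that $u',v'$ is a long step, where $v'$ is $v$ with its $j$th entry replaced by $u'_j$. Work in the box $[u,v]$, with $u'_j$ added to the $j$th list.

Choose $i\in I\setminus\{j\}$ and count by $i$ and $j$. Row $u_i$ is non-zero in columns $u_j$ and $u'_j$. By Lemma 12(a), so is row $v_i$. If $j\in I$, its entry in column $u_j$ gives a third tuple in $[u,v]$. Hence $j\notin I$.

Column $u'_j$ thus contains $u'$ and a tuple with entry $v_i$ at $i$. Suppose that it also contains a mixed tuple, with entries $u_l$ and $v_{l'}$ for some $l,l'\in I$. Fix coordinate $l$ to $u_l$, and count by $l'$ and $j$. Row $u_{l'}$ contains $u$ and $u'$, and row $v_{l'}$ is non-zero, so the rows are identical. Column $u_j$ then has a mixed tuple, which is a third tuple in $[u,v]$. So column $u'_j$ consists of exactly $u'$ and $v'$, proving the claim.

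Call the connected components of $R$ under long steps *classes*. By the claim, a short step from one member of a class changes a coordinate that is constant on the class. The same change can be made in every member, and it maps the class into another class. By symmetry this map is onto.

Since $R$ is connected by steps, all classes have the same set $J$ of non-constant coordinates and the same projection $A$ on $J$. Hence $R=A\times S$, where $S$ is the projection on the remaining coordinates. All steps of $A$ are long, and all steps of $S$ are short.

Two values at one coordinate are exchanged by some step of a direct path. In $A$, this makes them rigid. In $S$, it makes their sections meet, and Lemma 12(b) completes the proof. ∎

Call a relation *linear* if it is a conjunction of lists, bijections between pairs of coordinates, and parity equations over coordinates that have two values each.

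**Lemma 14.** *Let $Q$ be a non-empty restriction of an outcome to a box. If any two values that occur at the same coordinate of $Q$ form a balanced pair, then $Q$ is linear. Moreover, the uniform distribution on a satisfiable conjunction of linear relations has uniform projections.*

*Proof.* Put the uniform distribution on $Q$. After restriction to any box, each coordinate is uniform on the values that occur. By Lemma 12(a), applied to rows and to columns, any two coordinates are then independent or in bijection.

Choose a maximal mutually independent set of coordinates $x_1,\dots,x_r$. They range over a full product of lists. Let $y$ be another coordinate. If $y$ is undetermined at some point of the product, it is independent of the varying coordinate on each axis-parallel line through that point. Its conditional distribution is then the same at all neighbouring points, and hence everywhere. This contradicts maximality. So $y=f(x_1,\dots,x_r)$, where $f$ is constant or injective on each line.

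A $2\times2$ sub-box cannot have one constant row and one non-constant row, as $y$ would not be uniform on it. Thus, for each $x_i$, either $f$ ignores $x_i$ or it is injective on every line in that direction.

Suppose that $f$ depends on both $x_i$ and $x_j$. In a $2\times2$ sub-box in these directions, $y$ is not a function of $x_i$, and so is independent of it. The two rows therefore have the form $(\alpha,\beta)$ and $(\beta,\alpha)$. This cannot hold for every two of three rows, so $x_i$ has only two values, and likewise $x_j$. Flipping one such coordinate changes $f$, and flipping any two leaves it unchanged. Hence $f$ is a constant, a bijective image of one coordinate, or a parity function, and $Q$ is linear.

In a conjunction of linear relations, group the variables connected by bijections. The value of any member determines its group. A group involved in a parity equation has at most two admissible valuations, and the equations are affine over $\mathrm{GF}(2)$ in these choices. So the solution set is a product of lists and an affine space. All non-empty fibres of any projection on variables have the same size. ∎

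*Proof of Theorem 11.* An arc exhibits an unbalanced pair, so the three cases are exclusive and exhaustive. Case 1 follows from Lemma 14.

*Case 2.* An unbalanced pair gives a single reading, with suitable lists, after which a variable has two possible values of unequal probability. Making it a goal variable shows that $\sup_n\delta(n)>1$.

For the upper bound, shrink each list to the values that occur in $b$, and factor every observed outcome by Lemma 13. Each factor $A$ is linear, by Lemma 14 with the coordinates of $S$ fixed. Let $V_1$ be the set of variables that lie in some factor $A$, and let $V_2$ be the rest. The values of a variable in $V_1$ are pairwise rigid, so they are interchangeable in every factor $S$. Hence $b=b_1\times b_2$, where $b_1$ is a conjunction of linear relations on $V_1$, and $b_2$ is given by lists and by the factors $S$ with their $V_1$ coordinates fixed. By Lemma 14, the $V_1$ part of any row has probability at least $d^{-w}$.

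Fix a row on a beam $B$, and a state $v\in b_2$ that agrees with it. We repair an arbitrary $u\in b_2$ so that it agrees with the row too. Give each variable $x$ with $u_x\ne v_x$ the *type* $(u_x,v_x)$. Let $U$ be the least set of such variables that contains those in $B$ and obeys the following rule: if $x\in U$ shares a factor with $y$, and there is an arc from the type of $x$ to the type of $y$, then $y\in U$.

We claim that changing $u$ to $v$ on $U$ gives a state in $b_2$. In any factor, a direct path from $u$ to $v$ changes one variable at a time. Suppose that a change of $y\notin U$ immediately precedes a change of $x\in U$. The two changes can be swapped without leaving the factor, since otherwise there would be an arc from the type of $x$ to that of $y$. Repeated swaps bring all the changes in $U$ to the front, which proves the claim.

The precedence graph is acyclic and has fewer than $d^2$ nodes. So $U$ lies within distance $d^2$ of $B$, where variables are adjacent if they share a sensor. This neighbourhood does not depend on $u$, and it has at most $N=w(w\Delta)^{d^2}$ variables. The repair is therefore at most $d^N$-to-one, and the row has probability at least $d^{-w-N}$. Its estimate lies between $d^{-w}$ and $1$, so $\delta(n)\le d^{w+N}$.

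*Case 3.* Clearly $\delta(n)\le d^n$. Suppose that $\{\alpha,\beta\}$ is rigid and unbalanced. Take a long step $u,v$ that exchanges these values at coordinate $i$ and also changes coordinate $j$. Place two copies of its outcome, with lists $[u,v]$, that share only the variable at $j$. They force their two variables at $i$ to be equal, with one solution for each value.

Link $x_1,\dots,x_\ell$ in a chain in this way. To each of them attach, on fresh variables, a restricted outcome in which $\alpha$ and $\beta$ occur $p$ and $q$ times, with $p\ne q$ both positive. The odds between the two values of $x_1$ are $(p/q)^\ell$, and there are $O(\ell)$ variables.

Suppose instead that the precedence graph has a cycle. Follow it to obtain a walk with nodes $(\alpha_r,\alpha'_r)$, $r\ge0$. In a complete binary tree with $\ell\ge2$ leaves, give the variables at depth $r$ the list $\{\alpha_r,\alpha'_r\}$. Join each parent to each child by the outcome that defines the arc, with fresh known variables as the other arguments. This says exactly that a primed parent has primed children. One solution has a primed root, while at least $2^\ell$ solutions have all internal nodes unprimed.

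Both instances are tree-shaped and have degree at most three. In both, the table of a two-valued goal variable assigns $1/2$ to an event of probability $2^{-\Omega(n)}$. ∎

Pairwise consistency implies global consistency on acyclic schemes [Beeri et al., 1983], so beam tracking has exact tables on these instances and makes the same error. In contrast, completeness on *all* instances rules such errors out.

**Corollary 15.** *If beam tracking is complete for a static domain, its distortion is bounded for every fixed $w$ and $\Delta$.*

*Proof.* By Theorem 8 there is no conflict. A long step that exchanges $\alpha$ and $\beta$ gives both $\alpha\succ\beta$ and $\beta\succ\alpha$, so no pair is rigid. An arc $(\alpha,\alpha')\to(\beta,\beta')$ gives $\alpha\succ\alpha'$ and $\beta'\succ\beta$, so two consecutive arcs would give a conflict. Case 3 is thus excluded. ∎

## 7 Examples

**Wumpus.** Let pits and wumpuses be Boolean variables, with no constraint on their numbers or on sharing a cell. Breeze, stench and death are disjunctions, and the only advantage is $1\succ0$. Beam tracking is therefore complete on every map, and its distortion is bounded on maps of bounded degree. For this encoding, completeness explains why a SAT solver can find no safe cell that beam tracking misses, in agreement with the experiments of Bonet and Geffner [2013].

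Theorems 7 and 8 also give the results for changing hazards.

| Effects added to disjunctive sensors | Conflict | CBT | Beam tracking |
|---|---|---|---|
| Clear, set or randomize $x$ | none | complete | complete |
| Those, and "if $y=1$, $x$ may become 1" | none | complete | complete |
| Toggle $x$ | not mergeable | complete | incomplete |
| Toggle and clear $x$ | mergeable | incomplete | incomplete |
| "If $y=1$, $x$ becomes 1" | mergeable | incomplete | incomplete |

In the first two rows, no port gives $0\succ1$, and no move has $M(1)=\{0\}$ and $1\in M(0)$, so (1) never reverses the advantage. These domains are completely tracked although their shared variables need not be memory variables or backward deterministic. Toggling reverses the advantage, and clearing merges the values. In the last row, the condition port gives both advantages, and fixing $y=1$ gives a merging move. Thus a fire that *may* spread is tracked completely, while a fire that *must* spread is not.

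**Minesweeper.** Moving a mine between two cells around a clue is a long step, so $\{0,1\}$ is rigid. A clue of 1 over three unknown cells shows that it is unbalanced. The domain falls in Case 3, and the error occurs on ordinary boards.

Take a $2\times2m$ board with $m$ odd. Both cells in columns $2,4,\dots,2m-2$ are open and show 2. The top cell of column $2m$ is open and shows 1. Let $x$ indicate a mine in the cell below it, and let $c_i$ be the number of mines in column $2i-1$. Then
$$c_i+c_{i+1}=2\quad(1\le i<m),\qquad c_m+x=1.$$
There are $2^m$ boards with $x=0$ and one with $x=1$. All have $m$ mines, so knowing the total does not help. The probability of a mine at $x$ is $1/(2^m+1)$, while the exact table of the adjacent clue gives $1/3$.

## 8 Summary

For domains whose actions change one hidden variable at a time, with arbitrary layouts and tests, CBT is complete exactly when no conflict can be merged. Beam tracking is complete when there is no conflict, and only then if effects have no hidden conditions. For static instances of bounded degree and causal width, the worst-case error of counting rows is absent, constant or exponential, and the sensors determine which. We have not settled the exact condition for beam tracking when the conflicts depend on conditions of effects, and we have not treated actions that change several hidden variables at once.
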